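# The Exact Threshold for Mutual Benefits from Differentially Private Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data owners have a reason to join federated learning (FL) only if the accuracy they gain outweighs the privacy they give up. Tsoy et al. (2024) determined when every client can gain within one family of protocols, built on Gaussian noise and linear aggregation. We answer this question for all protocols, including interactive and nonlinear ones. Consider unbiased mean estimation under pure differential privacy, where the data have variance $\sigma^2$ and mean absolute deviation $m$, and each client holds $n\ge\sigma^2/m^2$ records. A mutually beneficial protocol exists if and only if $\sum_i\lambda_i/(\lambda_i+4/m^2)>1$, where $\lambda_i$ is the weight that client $i$ puts on accuracy. This lowers the weights needed for collaboration by a factor of at least $2\ln(1.25n^2)$, and a one-round protocol attains the threshold. We also find the exact large-sample condition for smooth stochastic optimization with client-specific objectives, arbitrary estimators and approximate privacy. Finally, we determine the optimal total utility of a large federation with unequal preferences.

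## 1 INTRODUCTION

Organizations with sensitive data can train better models together than alone. However, every message they exchange reveals something about their records. Differential privacy (DP) limits this leakage by adding noise, which also makes the messages less useful. A federation is therefore viable only if each member gains more from the messages of the others than it loses through its own.

Tsoy et al. (2024) formalized this requirement. In their model, client $i$ has utility $-\varepsilon_i^2-\lambda_i\,\mathrm{err}_i^2$, where $\varepsilon_i$ is its DP parameter and $\mathrm{err}_i^2$ is its mean squared error. Their central result concerns $N$ clients, each with $n$ records of variance $\sigma^2$ and range $B$. The clients publish their averages with Gaussian noise, account for privacy by the standard bound at $\delta=n^{-2}$, and combine the messages linearly. Noise levels that benefit everyone then exist exactly when

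$$
\sum_{i=1}^N\frac{\lambda_i}{\lambda_i+2\ln(1.25n^2)\,B^2/\sigma^4}>1. \tag{1}
$$

Condition (1) describes one family of protocols. When it fails, as it does for fixed preferences once $n$ is large, the clients do not learn whether collaboration is impossible or whether they need a better protocol.

**Contributions** We determine when *any* protocol is mutually beneficial. For mean estimation under pure DP, the condition is

$$
\sum_{i=1}^N\frac{\lambda_i}{\lambda_i+4/m^2}>1,\qquad m:=\mathbb E|x-\mathbb Ex|. \tag{2}
$$

It is exact for every distribution with finite variance and every $n\ge\sigma^2/m^2$ (Theorem 4.2). Data of range $B$ satisfy $4/m^2\le B^2/\sigma^4$. Thus (2) improves on (1) by a factor of at least $2\ln(1.25n^2)$, under a stronger privacy guarantee. The restriction on $n$ is necessary up to a constant factor.

For stochastic optimization, we let every client have its own objective. Substantial mutual benefits are possible exactly when the largest spectral radius in an explicit family of matrices exceeds one (Theorem 4.6). The necessary part covers biased estimators and all $\delta=o(1/n)$. We also find the threshold with a trusted server (Theorem 4.8) and the optimal total utility of many small clients (Theorem 5.1).

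## 2 RELATED WORK

**Privacy-Related Incentives** The closest work is Tsoy et al. (2024), whose utilities and participation constraints we adopt. They optimize the noise levels of fixed algorithms, whereas we also optimize the algorithm. We know of no later work that improves their existence conditions. Cummings et al. (2023) also reward agents through accuracy, with a trusted platform that uses linear estimators. Fallah et al. (2022) compensate privacy losses with payments, and Sim et al. (2023) design model rewards for private Bayesian inference.

**Limits of Private Estimation** Fisher information and score arguments give optimal rates in the local, central and federated models (Barnes et al., 2020; Cai et al., 2021, 2024). These rates leave constant factors open, so they cannot locate a participation threshold. Several of our ingredients come from work on local DP. Duchi and Ruan (2024) showed that first absolute moments of scores govern the difficulty of private estimation. Kairouz et al. (2016) reduced mechanism design to extreme likelihood patterns, an idea that we use in Lemma B.2. Kalinin and Steinberger (2025) proved that randomized signs are optimal for a Gaussian mean at high privacy. Our setting needs an information bound for a whole dataset with no loss in the constant at any privacy level (Lemma B.3).

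**Public Goods** Elliott and Golub (2019) showed that, in a concave public goods economy, Pareto improvements are governed by the spectral radius of the matrix of marginal benefits. Theorem 4.6 has this form. Its new content is to identify the matrices that DP protocols can produce and to rule out gains from interaction or larger budgets. Families of nonnegative matrices with independently chosen columns were studied by Blondel and Nesterov (2009).

## 3 GENERAL FRAMEWORK

There are $N\ge2$ clients. Client $i$ holds a dataset $D_i=(x_i^1,\dots,x_i^n)$. All records are drawn independently from a distribution $P$ on a space $\mathcal X$. All spaces are standard Borel and all maps are measurable.

### 3.1 Federated Learning Protocols

The clients and the server have independent private random seeds, and the server has no data. The parties take turns posting public messages, which may be blank. Each message is an arbitrary function of the sender's data, its seed and the earlier messages. The number of rounds is unrestricted. We write $T$ for the full transcript. Client $i$ computes its final estimate from $T$, $D_i$ and its seed.

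Our main positive results use only the following one-round protocol. Here $\mathrm{Lap}(s)$ has density proportional to $e^{-|z|/s}$.

> **Algorithm 1: Sign protocol**
>
> **Input:** queries $\phi_j:\mathcal X\to[0,1]$, levels $t_j>0$, coefficients $c_{ij}$.
>
> 1. Client $j$ publishes $A_j=\sum_{x\in D_j}\phi_j(x)+\mathrm{Lap}(\sqrt n/t_j)$.
> 2. Client $i$ computes $b_{ij}=\operatorname{sign}\big(A_j-\sum_{x\in D_i}\phi_j(x)\big)$ for each $j\ne i$.
> 3. Client $i$ adds $n^{-1/2}\sum_{j\ne i}t_jc_{ij}b_{ij}$ to its local estimate.

The signs tell a client in which direction its own sample deviates from the others. Averaging the messages instead would lose a factor of two, because the variance of Laplace noise is twice the inverse of its Fisher information.

### 3.2 Clients' Evaluations

Two laws $Q,Q'$ are *$(\varepsilon,\delta)$-close* if $Q(S)\le e^\varepsilon Q'(S)+\delta$ and $Q'(S)\le e^\varepsilon Q(S)+\delta$ for all events $S$.

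**Definition 3.1.** Fix $\delta\ge0$. The privacy loss $\varepsilon_j$ of client $j$ is the least $\varepsilon\ge0$ such that the laws of $T$ are $(\varepsilon,\delta)$-close on any two inputs that differ in one record of $D_j$.

The accuracy loss $\mathrm{err}_i$ is a root mean squared error, specified below for each task.

### 3.3 Utilities and Participation

The utility of client $i$ is

$$
u_i=-\varepsilon_i^2-\lambda_i\,\mathrm{err}_i^2,\qquad\lambda_i>0.
$$

Let $u_i^0$ be the best utility that the client can reach alone, with no privacy loss.

**Definition 3.2.** A protocol is *mutually beneficial* if $u_i\ge u_i^0$ for all $i$ and $\varepsilon_j>0$ for some $j$.

The second requirement excludes protocols in which nobody shares anything.

## 4 FEASIBILITY OF COLLABORATION

We first treat mean estimation, where the results hold at finite sample sizes. We then turn to stochastic optimization and to two other privacy models.

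### 4.1 Feasibility of DP Mean Estimation

**Setup** Let $\mathcal X\subseteq\mathbb R$. The distribution $P$ has mean $\mu$, variance $\sigma^2\in(0,\infty)$ and mean absolute deviation $m=\mathbb E|x-\mu|$. We take $\delta=0$ unless stated otherwise. Whenever $\delta>0$, we assume $\mathcal X=[0,B]$.

**Accuracy Loss** We set $\mathrm{err}_i^2=\mathbb E_P(\hat\mu_i-\mu)^2$. Like Tsoy et al. (2024), we consider unbiased estimates: $\hat\mu_i$ must have the correct expectation under every distribution on $\mathcal X$ with finite variance. We do not require it to be linear. The local estimate in Algorithm 1 is the average $\bar x_i$.

**Privacy Loss** Algorithm 1 has $\varepsilon_j\le t_j/\sqrt n$. The next result bounds the accuracy that any protocol can reach with given privacy losses.

**Theorem 4.1** (Proof in Appendix B.2). *Let $n\ge\sigma^2/m^2$. Every protocol with finite privacy losses satisfies*

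$$
\mathrm{err}_i^2\ge\frac{\sigma^4}{n\sigma^2+n^2\sum_{j\ne i}I(\varepsilon_j)},\qquad I(\varepsilon):=\frac{m^2}{4}\cdot\frac{\varepsilon^2}{1+\varepsilon^2/24}+3B^2\delta,
$$

*where the last term is absent if $\delta=0$.*

**Participation Incentives** The local average is the best unbiased estimate without communication, so $u_i^0=-\lambda_i\sigma^2/n$. Our main result is the following.

**Theorem 4.2** (Proof in Appendix B.3). *Let $n\ge\sigma^2/m^2$. A mutually beneficial protocol exists if and only if*

$$
\sum_{i=1}^N\zeta_i>1,\qquad\text{where }\ \zeta_i:=\frac{\lambda_i}{\lambda_i+4/m^2}.
$$

*Moreover:*

1. *If $\sum_i\zeta_i>1$, there are $a,g>0$, independent of $n$, such that Algorithm 1 with $\phi_j=\mathbf 1\{x>\mu\}$, $c_{ij}=m/2$ and $t_j^2=a\zeta_j$ gives $u_i-u_i^0\ge g/n$ for all $i$.*
2. *If $\sum_i\zeta_i\le1$ and we allow $\delta>0$, then every protocol leaves some client $i$ with $u_i-u_i^0\le3\lambda_i(N-1)B^2\delta$.*

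The threshold does not depend on $n$, so larger datasets never make collaboration infeasible. Unbounded data are covered as well. For Gaussian records, $4/m^2=2\pi/\sigma^2$ and the theorem applies to all $n\ge2$.

For $\delta>0$, a tiny gain is always available, since the clients can publish their data with probability $\delta$ at $\varepsilon=0$. Part 2 shows that the threshold still matters. At $\delta=n^{-2}$, every client can gain order $1/n$ above it, while some client gains only $O(1/n^2)$ below it.

The protocol does not need the exact value of $\mu$. The proof works for any query with $\operatorname{Cov}(x,\phi)\ge c>0$ such that $\sum_i\lambda_i/(\lambda_i+c^{-2})>1$. Since $\operatorname{Cov}(x,\mathbf 1\{x>z\})\ge m/2-|z-\mu|$, it is enough to know $\mu$ to a fixed accuracy that does not depend on $n$. For bounded data, the query $x/B$ needs no such knowledge.

**Corollary 4.3** (Proof in Appendix B.3). *Let $\mathcal X=[0,B]$, $0<\sigma\le B/2$ and $n\ge B^2/(4\sigma^2)$. A protocol that is mutually beneficial for every $P$ with variance $\sigma^2$ exists if and only if*

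$$
\sum_{i=1}^N\frac{\lambda_i}{\lambda_i+B^2/\sigma^4}>1.
$$

*Necessity already holds for one distribution supported on $\mu+[-B/2,B/2]$.*

Thus the factor $2\ln(1.25n^2)$ in (1) can be replaced by $1$, and by nothing smaller. For $n=100$, the value in the experiments of Tsoy et al. (2024), this factor is about $18.9$.

Some restriction on $n$ is unavoidable. When informative records are rare, large privacy budgets can be more efficient than small ones.

**Proposition 4.4** (Proof in Appendix B.4). *Let $N=2$, let $P$ be a Bernoulli distribution, and let $n\le\sigma^2/(25m^2)$. For $\lambda_1=\lambda_2=3.6/m^2$, a mutually beneficial protocol exists although $\zeta_1+\zeta_2<1$.*

### 4.2 Feasibility of DP Stochastic Optimization

**Setup** Client $i$ now wants the minimizer $\mathbf w_i(P)$ of its own objective $f_i(\mathbf w)=\mathbb E_P\,\ell_i(\mathbf w,x)$ over a compact convex set $W\subset\mathbb R^d$. We let $n\to\infty$ with all other parameters fixed.

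**Assumption 4.5.**

1. Each $\ell_i(\cdot,x)$ is twice differentiable on a neighborhood of $W$. Its gradient and Hessian are bounded and its Hessian is Lipschitz, uniformly in $x$.
2. Each $f_i$ is strongly convex on $W$, and $\mathbf w_i(P)$ is an interior point of $W$.
3. The influence function $h_i(x):=-\nabla^2f_i(\mathbf w_i(P))^{-1}\nabla\ell_i(\mathbf w_i(P),x)$ has $\sigma_i^2:=\mathbb E_P\|h_i\|^2>0$.

Estimating the mean of bounded data is the special case of the squared loss.

**Accuracy Loss** We allow arbitrary estimators. To exclude those that simply output $\mathbf w_i(P)$, we use the local minimax error. Fix radii $r_n\to0$ with $r_n\sqrt n\to\infty$, and set

$$
\mathrm{err}_i^2=\sup_{Q:\ \mathrm{TV}(Q,P)\le r_n}\mathbb E_Q\|\hat{\mathbf w}_i-\mathbf w_i(Q)\|^2.
$$

The local estimate in Algorithm 1 is the empirical risk minimizer.

**Privacy Loss** We allow any $\delta=\delta_n=o(1/n)$. This includes pure DP and the choice $\delta=O(n^{-2})$ of Tsoy et al. (2024).

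**Participation Incentives** We show in Appendix B.5 that $nu_i^0\to-\lambda_i\sigma_i^2$. We call a sequence of protocols *substantially beneficial* if $\liminf_n n(u_i-u_i^0)>0$ for all $i$. In other words, every client saves a fixed fraction of its loss from training alone.

For queries $\phi=(\phi_1,\dots,\phi_N)$ with values in $[0,1]$, define the *benefit matrix*

$$
M(\phi)_{ij}:=\lambda_i\|\operatorname{Cov}_P(h_i,\phi_j)\|^2\quad(i\ne j),\qquad M(\phi)_{ii}:=0.
$$

Its entry $(i,j)$ is the value to client $i$ of a small unit of privacy cost paid by client $j$. Let $R:=\sup_\phi\operatorname{spr}M(\phi)$, where $\operatorname{spr}$ denotes the spectral radius.

**Theorem 4.6** (Proof in Appendix B.5). *Under Assumption 4.5, a substantially beneficial sequence of protocols exists if and only if $R>1$. More precisely:*

1. *If $R>1$, Algorithm 1 with suitable inputs independent of $n$ is substantially beneficial. The same inputs work for every distribution in a fixed total variation neighborhood of $P$.*
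2. *If $R\le1$, every sequence of protocols has $\limsup_n n\min_i(u_i-u_i^0)\le0$.*

So whenever some interactive algorithm is substantially beneficial, one noisy number per client is also enough. For a shared objective, the condition takes the form (2).

**Corollary 4.7** (Proof in Appendix B.5). *If all clients have the same loss, with influence function $h$, then $R>1$ if and only if*

$$
\sum_{i=1}^N\frac{\lambda_i}{\lambda_i+4/m^2}>1,\qquad m:=\max_{\|v\|=1}\mathbb E_P|\langle v,h\rangle|.
$$

The condition of Tsoy et al. (2024) for this task compares upper bounds on the errors of noisy and local SGD. It assumes less smoothness, but for fixed preferences it fails once $n$ is large. Corollary 4.7 compares the errors themselves, and its threshold does not depend on $n$.

With different objectives, adding clients need not help. Let $x$ be uniform on $\{\pm1\}^N$, and let all $\lambda_i=\lambda$. If everyone estimates the mean of the first coordinate, then $R=(N-1)\lambda/4$. Now suppose that client $i$ estimates the mean of coordinate $i$. Bessel's inequality bounds each column sum of $M(\phi)$ by $\lambda\operatorname{Var}\phi_j\le\lambda/4$. The cyclic queries $\phi_j=(1+x_{j+1})/2$ attain spectral radius $\lambda/4$. Hence $R=\lambda/4$ for every $N$.

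### 4.3 Feasibility in Other Privacy Models

**Trusted Server** We return to Section 4.1 with $\delta=0$. Suppose that a trusted server sees all data and sends each client an output. Let $\varepsilon_j$ be the least $\varepsilon$ for which the output to each other client is $\varepsilon$-DP in the records of $D_j$.

**Theorem 4.8** (Proof in Appendix B.6). *Let $n\ge\sigma^2/m^2$. With a trusted server, a mutually beneficial protocol exists if and only if*

$$
\sum_{i=1}^N\frac{\sqrt{\lambda_i}}{\sqrt{\lambda_i}+2/m}>1.
$$

*In that case, it suffices for the server to publish one bit.*

With equal preferences, a client needs more than $4/(\lambda m^2)$ partners without a trusted server. Trust reduces this number to its square root.

**Reconstruction Loss** Tsoy et al. (2024) also study a Bayesian model in which $\mu\sim\mathcal N(0,1/\tau)$ and the records are $\mathcal N(\mu,\sigma^2)$ given $\mu$. The error is the Bayes risk. The privacy cost $\varepsilon_i^2$ is replaced by $\frac1n\sum_r\mathbb E(\mathbb E[x_i^r\mid T])^2$, the amount by which $T$ reduces the error of reconstructing $D_i$. They find a threshold for Gaussian protocols with large noise. Over all protocols, there is no threshold.

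**Proposition 4.9** (Proof in Appendix B.7). *In this model, if every client publishes $|\bar x_j|$, then all privacy costs are zero and all errors strictly decrease.*

These messages clearly reveal information. We therefore read the proposition as a weakness of the reconstruction loss outside linear protocols.

## 5 OPTIMAL PROTOCOLS FOR UTILITY

We next ask how large the benefits can be. We use the setting of Corollary 4.3 and measure each error in the worst case over distributions with variance $\sigma^2$. Put $\omega_i:=\lambda_i\sigma^4/B^2$ and $\Lambda:=\sum_i\omega_i$.

**Theorem 5.1** (Proof in Appendix B.8). *Let $\Lambda>1$. Every protocol satisfies*

$$
\sum_i(u_i-u_i^0)\le\big(1-\Lambda^{-1/2}\big)^2\sum_i|u_i^0|.
$$

*If $\omega_{\max}:=\max_i\omega_i\le1$, then Algorithm 1 with $\phi_j=x/B$, $t_j^2=\lambda_j\sigma^2(\sqrt\Lambda-1)/\Lambda$ and suitable coefficients gives every client*

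$$
u_i-u_i^0\ge\Big(\big(1-\Lambda^{-1/2}\big)^2-C\sqrt{\omega_{\max}}\Big)|u_i^0|,
$$

*where $C$ depends only on $B/\sigma$.*

The bounds meet for many small clients, that is, when $\omega_{\max}\to0$ with $\Lambda$ fixed. In this limit, the participation constraints cost nothing in total utility, and all clients save the same fraction of their loss. For comparison, the optimal symmetric protocol of Tsoy et al. (2024) saves the fraction $\big(1-\sqrt{2\ln(1.25n^2)/\Lambda}\big)_+^2$ in the same limit.

## 6 DISCUSSION

We characterized when private collaboration can benefit all clients, without fixing the learning algorithm. For a shared task, the answer depends on the data through a single absolute moment. For different tasks, it is given by a spectral radius. In both cases one round of communication reaches the threshold, so interaction cannot make an infeasible federation feasible.

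**Future work** The exact threshold for $n<\sigma^2/m^2$ remains open, and Proposition 4.4 shows that it can differ from (2). Our optimization result assumes smooth losses and fixed $d$ and $N$. It would be useful to have a version in which $d$ grows with $n$, where approximate and pure DP may separate. Another direction is to let the clients differ in their data distributions as well as in their objectives.

# Supplementary Material

Appendix A collects standard facts, and Appendix B proves our results. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

## A BACKGROUND

**Differential privacy** Laws with densities $q,q'$ are $(\varepsilon,\delta)$-close exactly when $\int(q-e^\varepsilon q')_+\le\delta$ and $\int(q'-e^\varepsilon q)_+\le\delta$. The inequalities in Definition 3.1 can be integrated. Hence closeness persists when the other records are random and the changed record is drawn, independently of them, from any two distributions. Adding $\mathrm{Lap}(1/\varepsilon)$ noise to a statistic of sensitivity one is $\varepsilon$-DP (Dwork and Roth, 2014).

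**Nonnegative matrices** We use the following parts of Perron–Frobenius theory (Horn and Johnson, 2013, Chapter 8). Let $M$ have nonnegative entries.

- $\operatorname{spr}M$ is an eigenvalue of $M$ and is nondecreasing in the entries.
- If $M$ is irreducible, this eigenvalue has a positive eigenvector.
- If $y\ge0$ and $My>y$ in every coordinate, then $\operatorname{spr}M>1$.
- If $y>0$ and $My\le y$, then $\operatorname{spr}M\le1$.

**Transcripts** The next lemma is the product property of communication protocols. It was used for DP lower bounds by McGregor et al. (2010), among others.

**Lemma A.1.** *Let the datasets be independent, and let $X_j$ consist of $D_j$ and the seed of client $j$. Let $S_j$ be a centered square-integrable function of $D_j$, and put $U_j=\mathbb E[S_j\mid T]$. Then $\mathbb E[S_j\mid T,X_i]=U_j$ for $j\ne i$. Moreover, $S_i$ and the variables $U_j$, $j\ne i$, are pairwise uncorrelated.*

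*Proof.* Given the earlier messages, each message is a function of the input and seed of one party. Conditioning on a function of one of several independent variables keeps them independent. By induction, the $X_j$ are independent given any finite part of the transcript. By martingale convergence, they are independent given $T$. This proves the first claim. For $j\ne l$, it also gives $\mathbb E[S_lU_j]=\mathbb E[U_lU_j]=\mathbb E[S_lS_j]=0$. The same argument applies to each pair of coordinates of vector-valued $S_j$. ∎

## B PROOFS

### B.1 Error of the Sign Protocol

**Lemma B.1.** *Let $h$ be a vector-valued function with mean zero and $\mathbb E\|h\|^2=\sigma^2$. Let $\bar h$ be its average over $D_i$, and put $v_j=\operatorname{Cov}(h,\phi_j)$. With all sums over $j\ne i$,*

$$
\mathbb E\Big\|\sqrt n\,\bar h+\sum_jt_jc_{ij}b_{ij}\Big\|^2\le\sigma^2-\sum_jt_j^2\big(2\langle c_{ij},v_j\rangle-\|c_{ij}\|^2\big)+\sigma\sum_jt_j^3\|c_{ij}\|+\Big(\sum_jt_j^2\|c_{ij}\|\Big)^2.
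$$

*Proof.* Let $Z_j=n^{-1/2}\sum_r(\phi_j(x_j^r)-\phi_j(x_i^r))$. The differences are independent, centered, bounded by $1$, and have variance at most $1/2$. Hence $\mathbb EZ_j^2\le1$ and

$$
\mathbb EZ_j^4\le n^{-2}\big(n/2+3n(n-1)/4\big)\le1.
$$

Given all data, the signs $b_{ij}$, $j\ne i$, are independent with means $\operatorname{sign}(Z_j)(1-e^{-t_j|Z_j|})$. We can therefore write

$$
b_{ij}=t_jZ_j+\nu_j+\xi_j,\qquad|t_jZ_j+\nu_j|\le t_j|Z_j|,\qquad\|\nu_j\|_2\le t_j^2/2. \tag{3}
$$

Here $\nu_j$ is a function of the data with $|\nu_j|\le t_j^2Z_j^2/2$. Given the data, the $\xi_j$ are independent and centered, with variance at most $1$.

Now expand the square. The $\xi_j$ contribute at most $\sum_jt_j^2\|c_{ij}\|^2$. Since $\mathbb E[\sqrt n\,\bar hZ_j]=-v_j$, the cross terms with $\sqrt n\,\bar h$ contribute at most

$$
-2\sum_jt_j^2\langle c_{ij},v_j\rangle+\sigma\sum_jt_j^3\|c_{ij}\|.
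$$

Finally, $\|\sum_jt_jc_{ij}(t_jZ_j+\nu_j)\|_2\le\sum_jt_j^2\|c_{ij}\|$ by the triangle inequality. ∎

### B.2 Proof of Theorem 4.1

We first compare three neighboring laws. For $\varepsilon\ge0$, let $E=e^\varepsilon$ and

$$
\alpha:=\frac{(E-1)^2}{\min\{E,\,(E+2)/2\}}.
$$

**Lemma B.2.** *Let $Q_0,Q_+,Q_-$ be pairwise $(\varepsilon,\delta)$-close, and let $f\in L^2(Q_0)$. If $\delta>0$, assume that $f$ takes values in an interval of length $L$. Then*

$$
|Q_+f-Q_-f|\le\sqrt{(1+4\delta)\,\alpha\operatorname{Var}_{Q_0}f}+4\delta L,
$$

*where the last term is absent if $\delta=0$. Moreover, $1/\alpha\ge1/\varepsilon^2-5/24$ for $\varepsilon>0$.*

*Proof.* Put $\beta=\alpha$ if $E\le2$, and $\beta=E(E-1)/(E+2)$ if $E>2$. In both cases $0\le\beta\le\alpha$. We claim that

$$
(u-v)^2\le\alpha+\beta(u+v-2)\qquad\text{whenever }u,\ v,\ u/v\in[1/E,E]. \tag{4}
$$

The left side is convex and the region is a convex hexagon, so it suffices to check the vertices. Up to exchanging $u$ and $v$, these are $(E,E)$, where the claim is immediate, and the three points below.

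| $(u,v)$ | Left side | Right side, $E\le2$ | Right side, $E>2$ |
|---|---|---|---|
| $(E,1)$ | $(E-1)^2$ | $(E-1)^2$ | $(E-1)^2$ |
| $(1/E,1)$ | $(E-1)^2/E^2$ | $(E-1)^2/E^2$ | $(E-1)^2/(E+2)$ |
| $(1/E,1/E)$ | $0$ | $\alpha(2/E-1)$ | $0$ |

Since $E+2\le E^2$ for $E\ge2$, this proves (4).

Let $q_0,q_+,q_-$ be the three densities. Truncate each of them to $\tilde q=\min\{q,\ E\min(q_0,q_+,q_-)\}$. Each density loses mass at most $2\delta$, and the truncated densities are within a factor $E$ of each other. Apply (4) to $u=\tilde q_+/\tilde q_0$ and $v=\tilde q_-/\tilde q_0$, and integrate against $\tilde q_0$. This gives

$$
\int_{\tilde q_0>0}\frac{(\tilde q_+-\tilde q_-)^2}{\tilde q_0}\le\alpha+4\beta\delta\le(1+4\delta)\alpha.
$$

We may assume $Q_0f=0$. By Cauchy–Schwarz and $\tilde q_0\le q_0$, the integral $\int f(\tilde q_+-\tilde q_-)$ is bounded by the square root in the statement. Undoing the truncation changes it by at most $4\delta L$.

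For the last claim, write

$$
\frac1\alpha=\frac1{4\sinh^2(\varepsilon/2)}-\frac{(E-2)_+}{2(E-1)^2}.
$$

The subtracted term is at most $1/8$, because $(E-1)^2\ge4(E-2)$. The first term is at least $1/\varepsilon^2-1/12$, by the partial fraction expansion

$$
\frac1{\sinh^2z}=\frac1{z^2}+2\sum_{k\ge1}\frac{z^2-\pi^2k^2}{(z^2+\pi^2k^2)^2}\ge\frac1{z^2}-2\sum_{k\ge1}\frac1{\pi^2k^2}=\frac1{z^2}-\frac13.\qquad∎
$$

Since $\alpha>\varepsilon^2$ for $\varepsilon>0$, this lemma alone does not give the exact threshold. The next lemma uses the sampling variance of the dataset to absorb the excess. Let $S_j=\sum_r(x_j^r-\mu)$.

**Lemma B.3.** *Let $n\ge\sigma^2/m^2$. Let $V$ be an observation whose conditional laws given $D_j$ are $(\varepsilon,\delta)$-close for any two values of $D_j$ that differ in one record. Then $\mathbb E(\mathbb E[S_j\mid V])^2\le n^2I(\varepsilon)$.*

*Proof.* Put $f=\mathbb E[S_j\mid V]$ and $J=\mathbb Ef^2=\mathbb E[fS_j]$. If $\mathcal X=[0,B]$, we can take $f$ with values in an interval of length $nB$. Cauchy–Schwarz gives $J^2\le n\sigma^2\,\mathbb E(\mathbb E[f\mid D_j])^2$. Therefore

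$$
\mathbb E\operatorname{Var}(f\mid D_j)\le J-\frac{J^2}{n\sigma^2}. \tag{5}
$$

Define probability distributions $P_\pm$ by $dP_\pm=(2/m)(x-\mu)_\pm\,dP$. Fix an index $r$. Given $D_j$, let $Q_0$ be the law of $V$, and let $Q_\pm$ be its law after $x_j^r$ is redrawn from $P_\pm$. These three laws are pairwise close, and

$$
\mathbb E[f\cdot(x_j^r-\mu)]=\frac m2\,\mathbb E[Q_+f-Q_-f].
$$

Sum over $r$, and apply Lemma B.2, Jensen's inequality and (5). With $K=n^2m^2\alpha/4$ and $K'=(1+4\delta)K$, we obtain

$$
J\le\sqrt{K'\Big(J-\frac{J^2}{n\sigma^2}\Big)}+\Delta,\qquad\Delta:=2\delta n^2mB.
$$

For bounded data, $m\le\sigma\le B/2$, so $\Delta\le\delta n^2B^2$. If $J\le\Delta$, we are done. Otherwise, square the inequality, use $(J-\Delta)^2\ge J(J-2\Delta)$, and divide by $J$. This yields

$$
J\le\frac{K'}{1+K'/(n\sigma^2)}+2\Delta\le\frac{K}{1+K/(n\sigma^2)}+4\delta n\sigma^2+2\Delta.
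$$

The last two terms sum to at most $3\delta n^2B^2$. The first term vanishes if $\varepsilon=0$. Otherwise, it equals

$$
\frac{n^2m^2}{4}\Big(\frac1\alpha+\frac{nm^2}{4\sigma^2}\Big)^{-1}\le\frac{n^2m^2}{4}\Big(\frac1{\varepsilon^2}-\frac5{24}+\frac14\Big)^{-1}=\frac{n^2m^2}4\cdot\frac{\varepsilon^2}{1+\varepsilon^2/24}.\qquad∎
$$

*Proof of Theorem 4.1.* We may assume $\mathrm{err}_i<\infty$. Let $s$ be bounded with $\mathbb E_Ps=0$. For small $|\theta|$, unbiasedness under $(1+\theta s)P$ reads

$$
\mathbb E_P\Big[\hat\mu_i\prod_{j,r}(1+\theta s(x_j^r))\Big]=\mu+\theta\,\mathbb E_P[xs(x)].
$$

Compare the coefficients of $\theta$, and then let $s\to x-\mu$ in $L^2(P)$. We get $\mathbb E[(\hat\mu_i-\mu)\sum_jS_j]=\sigma^2$. By Lemma A.1, each $S_j$ with $j\ne i$ can be replaced by $U_j=\mathbb E[S_j\mid T]$, and the resulting terms are uncorrelated. Cauchy–Schwarz now gives

$$
\sigma^4\le\mathrm{err}_i^2\Big(n\sigma^2+\sum_{j\ne i}\mathbb EU_j^2\Big).
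$$

Lemma B.3 with $V=T$ completes the proof. ∎

The last display does not use $n\ge\sigma^2/m^2$. With an empty transcript, it shows that $u_i^0=-\lambda_i\sigma^2/n$ for every $n$.

### B.3 Proofs of Theorem 4.2 and Corollary 4.3

**Necessity.** A client with $\varepsilon_i=\infty$ has utility $-\infty$, so assume that all privacy losses are finite. Put

$$
\omega_i=\frac{\lambda_im^2}4,\qquad y_j=\frac{\varepsilon_j^2}{1+\varepsilon_j^2/24},\qquad Y=\sum_jy_j.
$$

Then $\zeta_i=\omega_i/(1+\omega_i)$. Theorem 4.1 and the inequality $1/(1+z)\ge1-z$ give $\mathrm{err}_i^2\ge\sigma^2/n-\sum_{j\ne i}I(\varepsilon_j)$. Hence

$$
u_i-u_i^0\le(1+\omega_i)(\zeta_iY-y_i)-(\varepsilon_i^2-y_i)+3\lambda_i(N-1)B^2\delta. \tag{6}
$$

Let $\delta=0$, and suppose that the protocol is mutually beneficial. By (6), $y_i\le\zeta_iY$ for all $i$, with strict inequality whenever $\varepsilon_i>0$. Summing gives $Y<Y\sum_i\zeta_i$, so $\sum_i\zeta_i>1$.

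If $\sum_i\zeta_i\le1$, then some $i$ has $y_i\ge\zeta_iY$. For this client, (6) proves part 2.

**Sufficiency.** Let $\phi$ be a query with $\operatorname{Cov}(x,\phi)\ge c>0$. Put $\omega_i'=\lambda_ic^2$ and $\zeta_i'=\omega_i'/(1+\omega_i')$, and suppose that $\sum_i\zeta_i'>1$. Run Algorithm 1 with $\phi_j=\phi$, $c_{ij}=c$ and $t_j^2=a\zeta_j'$.

Under any data distribution, the argument of the sign in $b_{ij}$ is symmetric about zero. So the estimates are unbiased. We also have the identity

$$
\omega_i'\sum_{j\ne i}\zeta_j'-\zeta_i'=\omega_i'\Big(\sum_j\zeta_j'-1\Big). \tag{7}
$$

Lemma B.1 with $h=x-\mu$ therefore gives, as $a\to0$,

$$
n(u_i-u_i^0)\ge a\,\omega_i'\Big(\sum_j\zeta_j'-1\Big)-O(a^{3/2}).
$$

The implied constant depends only on $N$, $c$, $\sigma$ and the $\lambda_j$. For small $a$, all right sides are positive. The privacy losses are positive because $\phi$ is not constant. The query $\mathbf 1\{x>\mu\}$ has covariance $m/2$ with $x$, which proves part 1 and completes the proof of Theorem 4.2. ∎

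**Proof of Corollary 4.3.** For sufficiency, apply the preceding argument with $\phi=x/B$ and $c=\sigma^2/B$. For necessity, let $P$ put mass $2\sigma^2/B^2$ on each of $0$ and $B$, and the remaining mass on $B/2$. This distribution has variance $\sigma^2$ and $m=2\sigma^2/B$. Hence $\sigma^2/m^2=B^2/(4\sigma^2)\le n$, and Theorem 4.2 applies. ∎

### B.4 Proof of Proposition 4.4

A Bernoulli distribution has $m=2\sigma^2$. The assumptions thus give $n\sigma^2\le0.01$, $\lambda_i\sigma^4=0.9$ and $\zeta_i=9/19$.

Each client publishes its number of ones plus an integer noise $k$, drawn with probability proportional to $e^{-5|k|}$. This is $5$-DP, and the noise has variance $2e^{-5}/(1-e^{-5})^2<0.014$.

Let $Z$ be the other client's message minus the count of client $i$. It has mean zero under every distribution. Under $P$, we have $\operatorname{Var}Z<2n\sigma^2+0.014\le0.034$ and $\operatorname{Cov}(\bar x_i,Z)=-\sigma^2$. The unbiased estimate $\bar x_i+\sigma^2Z/\operatorname{Var}_PZ$ lowers the squared error by $\sigma^4/\operatorname{Var}_PZ$. Therefore $u_i-u_i^0>0.9/0.034-25>0$. ∎

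### B.5 Proofs of Theorem 4.6 and Corollary 4.7

We begin with the standard expansion of the empirical risk minimizer $\tilde{\mathbf w}_i$. Let $h_{i,Q}$ be the influence function with $Q$ in place of $P$, and let $\bar h_{i,Q}$ be its average over $D_i$.

**Lemma B.4.** *Uniformly over $Q$ in a small total variation neighborhood of $P$,*

$$
\sup_x\|h_{i,Q}(x)-h_i(x)\|=O(\mathrm{TV}(Q,P)),\qquad\mathbb E_Q\|\tilde{\mathbf w}_i-\mathbf w_i(Q)-\bar h_{i,Q}\|^2=O(n^{-2}).
$$

*Proof.* Replacing $P$ by $Q$ changes the gradient and Hessian of the objective by $O(\mathrm{TV}(Q,P))$, uniformly on $W$. So the objective stays strongly convex, and its minimizer moves by $O(\mathrm{TV}(Q,P))$ and stays away from the boundary. This gives the first claim.

Let $\hat g$ and $\hat H$ be the empirical gradient and Hessian at $\mathbf w_i(Q)$, and let $H=\mathbb E_Q\hat H$. Apply Hoeffding's inequality to $\hat g$ and to the empirical Hessians on a fixed fine net of $W$. Outside an event of exponentially small probability, the empirical objective is uniformly strongly convex and its minimizer is interior. In that case, $z=\tilde{\mathbf w}_i-\mathbf w_i(Q)$ satisfies $\|z\|=O(\|\hat g\|)$ and $0=\hat g+\hat Hz+O(\|z\|^2)$. Hence

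$$
\|z+H^{-1}\hat g\|=O\big(\|\hat H-H\|\,\|\hat g\|+\|\hat g\|^2\big).
$$

Here $-H^{-1}\hat g=\bar h_{i,Q}$, and both $\hat g$ and $\hat H-H$ have fourth moments $O(n^{-2})$. On the exceptional event, all quantities are bounded. ∎

The next lemma shows that no protocol gains more than a random choice of queries would predict.

**Lemma B.5.** *Fix $\eta>0$, and consider protocols with $y_j:=n\varepsilon_j^2=O(1)$ for all $j$. For each large $n$, there are random queries $\phi_1,\dots,\phi_N$ such that, for every $i$,*

$$
n\,\mathrm{err}_i^2\ge\sigma_i^2-\eta-\sum_{j\ne i}y_j\,\mathbb E\|\operatorname{Cov}_P(h_i,\phi_j)\|^2-o(1).
$$

*Proof.* **Step 1: a finite submodel.** We may assume $\eta<\min_i\sigma_i^2$. Partition $\mathcal X$ into $k+1$ cells of positive probability such that $\mathbb E\|h_i-\mathbb E[h_i\mid\text{cell}]\|^2\le\eta$ for all $i$. Let the coordinates of $s:\mathcal X\to\mathbb R^k$ be an orthonormal basis, in $L^2(P)$, of the centered functions that are constant on cells. Put $G_i=\mathbb E_P[h_is^\top]$. Then $\|G_i\|_F^2\ge\sigma_i^2-\eta$, and every function $\phi$ that is constant on cells satisfies

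$$
G_i\,\mathbb E_P[s\phi]=\operatorname{Cov}_P(h_i,\phi). \tag{8}
$$

Let $P_\theta=(1+\theta^\top s)P$. By the implicit function theorem, $\theta\mapsto\mathbf w_i(P_\theta)$ is continuously differentiable near $0$, with Jacobian $G_i$ at $0$.

Draw the coordinates of $\theta$ independently with density $\rho^{-1}\cos^2(\pi z/(2\rho))$ on $[-\rho,\rho]$, where $\rho=r_n/\sqrt k$. Then $\mathrm{TV}(P_\theta,P)\le r_n$. The gradient $S_0$ of the log prior density satisfies $\mathbb E\|S_0\|^2=O(r_n^{-2})=o(n)$. Given $\theta$, draw all data from $P_\theta$. The score of $D_j$ is

$$
S_j=\sum_r\frac{s(x_j^r)}{1+\theta^\top s(x_j^r)}.
$$

Put $U_j=\mathbb E[S_j\mid T,\theta]$.

**Step 2: the error bound.** We follow the proof of the van Trees inequality (Gill and Levit, 1995). Projection onto $W$ does not increase the error, so we may assume that $\mathbf e=\hat{\mathbf w}_i-\mathbf w_i(P_\theta)$ is bounded. The prior density vanishes on the boundary of its support. Integration by parts in $\theta$ therefore gives

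$$
\mathbb E\Big[\mathbf e\Big(S_0+\sum_{j=1}^NS_j\Big)^{\!\top}\Big]=\mathbb E\big[\nabla_\theta\mathbf w_i(P_\theta)\big]=G_i+o(1).
$$

Let $Z=G_i(S_0+S_i+\sum_{j\ne i}U_j)$. Applying Lemma A.1 conditionally on $\theta$ gives $\mathbb E\langle\mathbf e,Z\rangle=\|G_i\|_F^2+o(1)$. The terms of $Z$ are uncorrelated, by the same lemma and because $S_i$ and the $U_j$ are centered given $\theta$. Thus

$$
\mathbb E\|Z\|^2=n\|G_i\|_F^2+\sum_{j\ne i}\mathbb E\|G_iU_j\|^2+o(n).
$$

Since $n\|\mathbf e\|^2\ge2\langle\mathbf e,Z\rangle-\|Z\|^2/n$, we obtain

$$
n\,\mathrm{err}_i^2\ge\|G_i\|_F^2-\frac1n\sum_{j\ne i}\mathbb E\|G_iU_j\|^2-o(1). \tag{9}
$$

**Step 3: extracting the queries.** Fix $\theta$, $j$ and $r$. For a cell $C$, let

$$
L(C)=\Pr(x_j^r\in C\mid T,\theta)/P_\theta(C).
$$

We view $L$ as a random function on $\mathcal X$ that is constant on cells. The record $x_j^r$ contributes $\mathbb E_P[sL]$ to $U_j$.

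By Bayes' rule, $L(C)$ is the density of the law of $T$ given $x_j^r\in C$ with respect to the law of $T$. Privacy therefore gives $\mathbb E(L(C)-e^{\varepsilon_j}L(C'))_+\le\delta$ for all cells $C,C'$.

Let $L_{\min}=\min_CL(C)$. It is at most $1$, because $L$ has mean $1$ under $P_\theta$. We can thus write

$$
L=L_{\min}+(e^{\varepsilon_j}-1)\,\phi_j^r+\Delta,\qquad\Delta=(L-e^{\varepsilon_j}L_{\min})_+,
$$

where $\phi_j^r$ is constant on cells and takes values in $[0,1]$. Summing the privacy inequality over pairs of cells gives $\mathbb E\max\Delta\le(k+1)^2\delta$. Also, $\Delta\le\max_C1/P_\theta(C)=O(1)$. Hence $\mathbb E(\max\Delta)^2=O(\delta)$.

Put $\phi_j=\frac1n\sum_r\phi_j^r$. This query does not depend on $i$. By (8),

$$
\big\|G_iU_j-n(e^{\varepsilon_j}-1)\operatorname{Cov}_P(h_i,\phi_j)\big\|_2=O(n\sqrt\delta)=o(\sqrt n).
$$

Since $\varepsilon_j=O(n^{-1/2})$, it follows that

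$$
\frac1n\mathbb E\|G_iU_j\|^2=y_j\,\mathbb E\|\operatorname{Cov}_P(h_i,\phi_j)\|^2+o(1).
$$

Substituting this into (9) proves the lemma. ∎

**Local training.** Lemma B.4 shows that the empirical risk minimizer has $n\,\mathrm{err}_i^2\to\sigma_i^2$. Lemma B.5, with an empty transcript and arbitrary $\eta$, shows that no local estimator does better in the limit. Hence $nu_i^0\to-\lambda_i\sigma_i^2$.

**Proof of part 2.** Suppose that $n\min_i(u_i-u_i^0)\ge g>0$ along a subsequence. Then $n\varepsilon_j^2\le n|u_j^0|=O(1)$ along it. Apply Lemma B.5 with $\eta<g/(2\max_i\lambda_i)$. For one sufficiently large $n$, the matrix $\bar M=\mathbb EM(\phi)$ satisfies $\bar My>y$ in every coordinate. Thus $z:=\operatorname{spr}\bar M>1$, and $\det(z\,\mathrm{Id}-\bar M)=0$.

Column $j$ of $M(\phi)$ depends only on $\phi_j$. We may therefore make the queries independent without changing $\bar M$. The determinant is multilinear in the columns, so

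$$
\mathbb E\det(z\,\mathrm{Id}-M(\phi))=\det(z\,\mathrm{Id}-\bar M)=0.
$$

If $R\le1$, every determinant on the left is positive, because $z>\operatorname{spr}M(\phi)$. This is a contradiction.

**Proof of part 1.** Choose queries with $\operatorname{spr}M(\phi)>1$. We first make all off-diagonal entries positive. Each map $\psi\mapsto\operatorname{Cov}(h_i,\psi)$ is linear and nonzero on bounded functions. A real vector space is not a finite union of proper subspaces. So some bounded $\psi$ lies outside all these kernels, and we can shift and scale it into $[0,1]$.

Replace each $\phi_j$ by $(1-\eta)\phi_j+\eta\psi$. Each off-diagonal entry vanishes for at most one value of $\eta$. For a suitable small $\eta$, the matrix $M=M(\phi)$ is thus irreducible and still has $\operatorname{spr}M>1$. Let $y>0$ be its Perron vector.

Run Algorithm 1 with $t_j^2=ay_j$ and $c_{ij}=\operatorname{Cov}_P(h_i,\phi_j)$. Apply Lemma B.1 to $h_{i,Q}$ under each $Q$ with $\mathrm{TV}(Q,P)\le r_n$. Together with Lemma B.4, this gives

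$$
\liminf_nn(u_i-u_i^0)\ge a(\operatorname{spr}M-1)y_i-O(a^{3/2}),
$$

which is positive for small $a$.

For fixed inputs, the bound of Lemma B.1 depends on the distribution only through $\sigma_i$ and the covariances. By Lemma B.4, these are continuous in total variation. So the same inputs work on a neighborhood of $P$. ∎

**Proof of Corollary 4.7.** Since $h$ is centered,

$$
\sup_\phi\|\operatorname{Cov}(h,\phi)\|=\max_{\|v\|=1}\mathbb E\langle v,h\rangle_+=m/2,
$$

and the supremum is attained by an indicator. By monotonicity, $R$ is the spectral radius of the matrix $M$ with zero diagonal and off-diagonal entries $M_{ij}=\omega_i:=\lambda_im^2/4$. Put $\zeta_i=\omega_i/(1+\omega_i)$. Identity (7) gives $(M\zeta-\zeta)_i=\omega_i(\sum_j\zeta_j-1)$. The facts in Appendix A now show that $R>1$ exactly when $\sum_j\zeta_j>1$. ∎

### B.6 Proof of Theorem 4.8

Put $\omega_i=\sqrt{\lambda_i}\,m/2$ and $\zeta_i=\omega_i/(1+\omega_i)$. The stated condition is $\sum_i\zeta_i>1$.

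**Necessity.** Let $V_i$ consist of $D_i$, the seed of client $i$ and the output that it receives. For $j\ne i$, put $U_{ij}=\mathbb E[S_j\mid V_i]$, with $S_j$ as in Appendix B.2. Lemma B.3 gives

$$
\|U_{ij}\|_2\le\frac{nm}{2}z_j,\qquad z_j:=\frac{\varepsilon_j}{\sqrt{1+\varepsilon_j^2/24}}.
$$

Since $S_i$ is a function of $V_i$, we have $\mathbb E[S_iU_{ij}]=\mathbb E[S_iS_j]=0$. Repeat the proof of Theorem 4.1, bounding $\sum_{j\ne i}U_{ij}$ by the triangle inequality. This gives

$$
\mathrm{err}_i^2\ge\frac{\sigma^2}n-\frac{m^2}4\Big(\sum_{j\ne i}z_j\Big)^2.
$$

Mutual benefit thus implies $z_i\le\varepsilon_i\le\omega_i\sum_{j\ne i}z_j$. Hence $z_i\le\zeta_i\sum_jz_j$, with strict inequality whenever $\varepsilon_i>0$. Summing over $i$ gives $\sum_i\zeta_i>1$.

**Sufficiency.** Let $K_j$ be the number of records in $D_j$ above $\mu$. For small $a>0$, the server publishes $b\in\{\pm1\}$ with conditional mean $a\sum_j\zeta_jK_j$. As $a\to0$ with $n$ fixed, $\varepsilon_j=a\zeta_j(1+o(1))$.

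The variable $Z_i=b-aK_i\sum_j\zeta_j$ has mean zero under every distribution. Under $P$, it has variance $1+o(1)$ and covariance $-(am/2)\sum_{j\ne i}\zeta_j$ with $\bar x_i$. Adding the best multiple of $Z_i$ to $\bar x_i$ gives

$$
u_i-u_i^0=a^2\Big[\Big(\omega_i\sum_{j\ne i}\zeta_j\Big)^2-\zeta_i^2+o(1)\Big].
$$

By (7), this is positive for small $a$. ∎

### B.7 Proof of Proposition 4.9

Negating $\mu$ and all records preserves their joint law and leaves $T$ unchanged. So $\mathbb E[x_i^r\mid T]=0$, and all privacy costs vanish.

Fix $j\ne i$ and let $\rho=n/\sigma^2$. We have $\mathbb E[\mu\mid D_i,\bar x_j]=\rho(\bar x_i+\bar x_j)/(2\rho+\tau)$. Given $D_i$, the average $\bar x_j$ has law $\mathcal N(c\bar x_i,v)$ for constants $c,v>0$. Therefore

$$
\mathbb E\big[\bar x_j\,\big|\,D_i,\ |\bar x_j|=z\big]=z\tanh(c\bar x_iz/v).
$$

This is not constant in $z$ when $\bar x_i\ne0$. So observing $|\bar x_j|$ changes the posterior mean of $\mu$ with positive probability, and strictly lowers the Bayes risk. The remaining messages cannot raise it. ∎

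### B.8 Proof of Theorem 5.1

**Upper bound on utility.** Put $y_j=n\varepsilon_j^2\sigma^2/B^2$ and $Y=\sum_jy_j$. Note that $|u_i^0|=\omega_iB^2/(n\sigma^2)$. Theorem 4.1, applied to the three-point distribution of Appendix B.3, gives $n\,\mathrm{err}_i^2/\sigma^2\ge1/(1+Y)$. Hence

$$
\frac{|u_i|}{|u_i^0|}\ge\frac{y_i}{\omega_i}+\frac1{1+Y}.
$$

Averaging with weights $\omega_i/\Lambda$ and using the AM–GM inequality, we get

$$
\frac{\sum_i|u_i|}{\sum_i|u_i^0|}\ge\frac Y\Lambda+\frac1{1+Y}\ge\frac2{\sqrt\Lambda}-\frac1\Lambda=1-\big(1-\Lambda^{-1/2}\big)^2.
$$

**The protocol.** Now put $y_j=t_j^2\sigma^2/B^2=\omega_j(\sqrt\Lambda-1)/\Lambda$, so that $y_j\le\omega_{\max}$. Let $Y_i=\sum_{j\ne i}y_j=\sqrt\Lambda-1-y_i$, and choose $c_{ij}=c_i:=\sigma^2/(B(1+Y_i))$. Then $c_it_j^2/B=y_j/(1+Y_i)$. By (3),

$$
\sqrt n(\hat\mu_i-\mu)=\frac{\sqrt n(\bar x_i-\mu)+\sum_{j\ne i}y_j\sqrt n(\bar x_j-\mu)}{1+Y_i}+c_i\sum_{j\ne i}t_j\xi_j+c_i\sum_{j\ne i}t_j\nu_j.
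$$

The first two terms are uncorrelated. Their sum has second moment at most

$$
\sigma^2\,\frac{1+\sum_{j\ne i}y_j^2+Y_i}{(1+Y_i)^2}\le\sigma^2\,\frac{1+\omega_{\max}}{1+Y_i}.
$$

The third term has $L^2$ norm at most

$$
\frac{c_i}2\sum_{j\ne i}t_j^3\le\frac B2\max_jt_j\le\frac{B^2}{2\sigma}\sqrt{\omega_{\max}}.
$$

Since $1/(1+Y_i)\le\Lambda^{-1/2}+\omega_{\max}$, we conclude that $n\,\mathrm{err}_i^2/\sigma^2\le\Lambda^{-1/2}+C\sqrt{\omega_{\max}}$, where $C$ depends only on $B/\sigma$. Finally, $\varepsilon_i^2/|u_i^0|\le y_i/\omega_i=\Lambda^{-1/2}-\Lambda^{-1}$. Adding these two bounds gives

$$
\frac{|u_i|}{|u_i^0|}\le1-\big(1-\Lambda^{-1/2}\big)^2+C\sqrt{\omega_{\max}}.\qquad∎
$$
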